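# Learning One Model for All Inference-Time Constraints: The Optimal Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier is often used under output constraints that nobody knew during training. Earlier work identifies losses whose relative error, the excess error over the best possible predictor, cannot grow when such constraints are imposed. It does not say how well we can *learn* a model that classifies accurately under all of them. We determine the minimax rate up to a universal constant. Suppose that a class of scoring models over $K$ labels has pairwise VC dimension $d$ and contains a model whose relative zero-one error is at most $\gamma$ under every constraint. From $n$ ordinary examples, and without knowing $\gamma$, we learn one model whose worst relative error over all constraints is, in expectation,
$$O\big(\min\{K\gamma,\sqrt\gamma\}+\sqrt{d/n}\big).$$
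A matching lower bound holds for all $K$, $\gamma$ and $n\ge d$. The statistical term is that of binary classification, although the constraints are unrestricted and $K$ may be arbitrarily large. The cost of deferring the constraints is a square root in the approximation term. We also show that minimizing a label-symmetric loss over the class is polynomially worse in both terms, whichever loss is chosen.

## 1. Introduction

The users of a machine learning model often have requirements that its developers never saw. A shop removes unavailable items, a parent blocks videos, and a program accepts only well-formed outputs. Retraining for each requirement is expensive, so the usual remedy is to discard the forbidden outputs and return the best one that remains. This is called *inference time verification* (ITV).

Nishino et al. (2022) showed that ITV is safe when a model in the class generates the labels without noise. Nishino et al. (2024) turned to noisy labels. They measured a model by its *relative error*, the gap to the best predictor obeying the same constraint. Constraints cannot increase this gap for several surrogate losses. For the zero-one loss, however, a constraint can raise it from zero to about one half. Their aim was to understand when ITV suffices and when retraining is needed.

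To settle this, we need to know whether a model that is accurate under all constraints can be found from data. There are three obstacles. The constraints are arbitrary functions of the input, so there is no uniform convergence over them. A constraint can expose any pair of labels, and structured prediction has exponentially many labels. Finally, the worst relative error of a model is not the expectation of an observable loss.

This paper gives the optimal guarantee. Let $\rho(h)$ be the largest relative zero-one error of $h$ over all constraints, and let $\rho^\star$ be its infimum over the class. Theorem 4.3 constructs a learner with
$$\mathbb E\,\rho(\hat g)\le C\big(\min\{K\rho^\star,\sqrt{\rho^\star}\}+\sqrt{d/n}\big)$$
for every distribution. Theorem 5.3 shows that this is optimal.

In particular, if some model in the class orders the labels correctly, then $O(d/\varepsilon^2)$ examples prepare us for all constraints at once. No logarithm of $K$ or of $1/\varepsilon$ appears. If the best model is only $\gamma$-accurate, retraining achieves $\gamma$, while ITV can be forced to lose order $\sqrt\gamma$.

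A good choice of loss does not give these rates. Even on classes of two models, minimizing a label-symmetric loss can incur errors of order $\gamma^{1/3}$ and $n^{-1/4}$ (Proposition 5.1). Our learner instead builds a shortlist of labels and sorts it by repeated halving. Each split is chosen by letting the models challenge each other.

## 2. Related Work

The closest works are Nishino et al. (2022; 2024). The first gives a sample bound for ITV only in the noiseless case. The second compares population errors before and after a constraint is imposed, and gives no sample bound.

Being accurate under every constraint amounts to ranking the labels by conditional probability. Vogel & Clémençon (2020) learn such a ranking from single labels by a one-versus-one reduction. Their bounds sum over all pairs of labels, and assume a noise condition and a lower bound on the probability of each pair. Fotakis et al. (2022) use a related reduction for incomplete rankings. Our bound needs neither assumption and does not deteriorate as $K$ tends to infinity.

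Multi-group learning and omniprediction also prepare one predictor for many later tasks (Rothblum & Yona, 2021; Hu et al., 2023; Balakrishnan et al., 2025). They compete with the best hypothesis for each task, but require a prescribed family of groups of bounded complexity. Work on multi-class learning with many labels (Daniely & Shalev-Shwartz, 2014; Cohen et al., 2025; Pabbaraju, 2026) controls only the top prediction, which a constraint may forbid.

We borrow several techniques. Lemma 4.4 adapts to lists the leave-one-out analysis of bagging developed for robust learning by Montasser (2026) and Hanneke & Shaeiri (2026). Lemma 4.5 combines the subsample cover of Hopkins et al. (2022) with a thresholded form of the label-space reduction of Cohen et al. (2025). The remaining steps draw on minimum distance estimation (Yatracos, 1985), the halvers of sorting networks (Ajtai et al., 1983), and adaptation in the style of Lepski (1990). The main new ingredients are the challenge test of Section 4.2, its use for sorting, and the square-root lower bound.

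## 3. Preliminaries

**General notations.** The input space $\mathcal X$ is countable, which serves only to avoid measurability issues. The label space is $[K]$ with $K\ge2$. Examples $(x,y)$ are i.i.d. from a distribution $P$, and $p_x(y)$ is the conditional probability of $y$. We write $P_m$ for the empirical measure of $m$ examples, and $Pf$, $P_mf$ for the means of $f$. The letter $C$ denotes a universal constant that may change between occurrences. A maximum of probabilities over an empty set is zero.

**Multi-class classification.** A hypothesis $h:\mathcal X\to\mathbb R^K$ orders the labels at each $x$ by decreasing score, with ties broken by label index. We write $a\succ_{h,x}b$ if $a$ precedes $b$. The hypothesis predicts its first label, and $R(h)$ is the probability that this prediction is wrong.

The *pairwise VC dimension* of a class $\mathcal H$ is the VC dimension of the sets $\{(x,a,b):a\succ_{h,x}b\}$, $h\in\mathcal H$. Throughout, the integer $d\ge1$ is a known upper bound on it. By Sauer's lemma, $\mathcal H$ has at most $(eN/d)^d$ comparison patterns on any $N\ge d$ triples.

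**Uniform deviations.** We use the following result of Li, Long & Srinivasan (2001). There is a constant $C_0$ with this property. Let a family of events have VC dimension at most $v$, where $v\ge1$, and let $\alpha,\delta\in(0,1)$ and $\nu\in(0,1]$. If $m\alpha^2\nu\ge C_0(v\ln(2/\nu)+\ln(1/\delta))$, then with probability at least $1-\delta$ every event $E$ of the family satisfies
$$|P_m(E)-P(E)|\le\alpha\,(P_m(E)+P(E)+\nu).$$

**Lemma 3.1.** *Let $w\ge1$, and let $\mathcal E$ be a family of events with at most $4w^2(N+1)(4ew^2N/d)^d$ traces on any $N\ge d$ examples. Put $\theta=d\ln^2(2w)/m$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C(\sqrt{\theta/w}+\theta)$ such that*
$$|P_m(E)-P(E)|\le\mu/4+Z$$
*whenever $E\in\mathcal E$, $\mu\ge0$ and $P(E)\le\mu+2/w$.*

*Proof.* Let $Z$ be the least nonnegative number with this property. Comparing the trace bound with $2^N$ shows that $\mathcal E$ has VC dimension at most $v=Cd\ln(2w)$. Fix $\delta$ and put $t=C_0(v\ln(2w)+\ln(1/\delta))/m$.

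If $81t\ge1$, then $Z\le1\le81t$. Otherwise take $\nu=\max\{1/w,81t\}$ and $\alpha=\sqrt{t/\nu}\le1/9$. With probability at least $1-\delta$, all admissible $E,\mu$ satisfy
$$|P_m(E)-P(E)|\le\tfrac{\alpha}{1-\alpha}(2P(E)+\nu)\le\tfrac{9\alpha}8(2\mu+5\nu)\le\mu/4+6\sqrt{t\nu}.$$
In both cases $Z\le6\sqrt{t/w}+81t$ with probability at least $1-\delta$. Integrating this quantile bound over $\delta\in(0,1)$ proves the claim. □

### 3.1. Learning with a Verifier

Following Nishino et al. (2022), a *requirement* is a function $c:\mathcal X\times[K]\to\{0,1\}$ that allows at least one label at each input. The modified hypothesis $h_c$ predicts the first allowed label in the order of $h$. The best predictor obeying $c$, denoted by $f_c^\star$, predicts an allowed label with the largest $p_x$.

In ITV the learner receives only $\mathcal H$ and the examples. It may output a hypothesis outside $\mathcal H$. In *learning time verification* (LTV) it also receives $c$.

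## 4. Learning with Small Relative Error under All Constraints

**Definition 4.1.** The *worst relative error* of $h$ is
$$\rho(h)=\sup_c\,[R(h_c)-R(f_c^\star)],$$
where $c$ ranges over all requirements. We put $\rho^\star=\inf_{h\in\mathcal H}\rho(h)$.

**Lemma 4.2.** *Let $\rho_x(h)=\max\{p_x(b)-p_x(a):a=b\text{ or }a\succ_{h,x}b\}$. Then $\rho(h)=\mathbb E_x\rho_x(h)$. Moreover,*
$$p_x(b)\le1/k+\rho_x(h)\quad\text{if $b$ is not among the first $k$ labels of $h$ at $x$.}\tag{1}$$

*Proof.* If $h_c$ predicts $a$ and $f_c^\star$ predicts $b$, then $a=b$ or $a\succ_{h,x}b$. So the excess error at $x$ is at most $\rho_x(h)$. Equality holds when $c$ allows only a maximizing pair at each $x$. For (1), one of the first $k$ labels has probability at most $1/k$. □

Our main result is the following.

**Theorem 4.3.** *For every class $\mathcal H$ of pairwise VC dimension at most $d$, there is a randomized learner that maps $n$ examples to a hypothesis $\hat g$ such that, for every distribution,*
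$$\mathbb E\Big[\sup_c\big(R(\hat g_c)-R(f_c^\star)\big)\Big]\le C\Big(\min\{K\rho^\star,\sqrt{\rho^\star}\}+\sqrt{d/n}\Big).$$
*The learner does not use $\rho^\star$.*

The supremum is inside the expectation, so the constraint may depend on the sample and on $\hat g$.

For the analysis, fix any $h^\star\in\mathcal H$ and write
$$\gamma_x=\rho_x(h^\star),\qquad\gamma=\rho(h^\star),\qquad\kappa=\min\{K\gamma,\sqrt\gamma\}.$$
None of the procedures below depends on $h^\star$. It therefore suffices to prove the bound $C(\kappa+\sqrt{d/n})$.

### 4.1. Shortlisting the Labels

We first remove the dependence on $K$. Fix an integer $r\ge1$. Say that $h$ *covers* $(x,y)$ if $y$ is among its first $r$ labels at $x$. A finite multiset of examples is *coverable* if one $h\in\mathcal H$ covers all its members.

**Lemma 4.4.** *To every coverable multiset $S$ we can assign a list function $\Lambda_S$, with $|\Lambda_S(x)|\le8r$ for all $x$, so that the following holds. For every coverable $S=((x_i,y_i))_{i\le N}$, at most $202d$ indices $i$ satisfy $y_i\notin\Lambda_{S_{-i}}(x_i)$. Here $S_{-i}$ omits the $i$-th example.*

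*Proof.* For every coverable multiset $A$, fix $h_A\in\mathcal H$ covering it. Given $S$, form $A$ by keeping each example independently with probability $1/2$. Say that $b$ *beats* $a$ at $x$ if $\Pr_A(b\succ_{h_A,x}a)\ge1/2$. Put $t=4r-3$, and let $\Lambda_S(x)$ consist of the labels beaten by fewer than $t$ labels. In every pair some label beats the other. A list of size $s$ thus satisfies $\binom s2\le s(t-1)$, which gives $s\le8r$.

Let $I$ be the set of indices in the statement, and suppose that $m=|I|\ge d$. For $i\in I$, fix $t$ labels that beat $y_i$ at $x_i$ with respect to $S_{-i}$. Let $\phi_i(h)$ be the fraction of them that precede $y_i$ under $h$.

Draw $A$ from $S$ as above. Put $\sigma_i=-1$ if example $i$ is kept, and $\sigma_i=1$ otherwise. If it is kept, then $\phi_i(h_A)\le(r-1)/t\le1/4$. Given that it is omitted, $\phi_i(h_A)$ has mean at least $1/2$. Hence
$$\frac m8\le\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i\in I}\sigma_i\phi_i(h)\le\mathbb E_b\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i\in I}\sigma_i\mathbf 1[b_i\succ_{h,x_i}y_i],$$
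where each $b_i$ is uniform among the $t$ fixed labels, independently of $\sigma$.

For fixed $b$ only $m$ triples occur. The lemmas of Sauer and Massart bound the right side by $\sqrt{md\ln(em/d)/2}$. Thus $m/d\le32\ln(em/d)$, and so $m\le202d$. □

**Lemma 4.5.** *From $dr+dr^2$ examples we can construct a list function $L$, with $|L(x)|\le8r^2$ for all $x$, such that*
$$\eta:=P\big(h^\star\text{ covers }(x,y),\ y\notin L(x)\big)\quad\text{satisfies}\quad\mathbb E\eta\le205/r.$$

*Proof.* Let $\mathcal F$ consist of the functions $\Lambda_A$ for all coverable submultisets $A$ of the first $dr$ examples. Then $|\mathcal F|\le2^{dr}$. Let $\Lambda^\star\in\mathcal F$ come from the examples covered by $h^\star$. Add one fresh example, and apply Lemma 4.4 to those of the $dr+1$ examples that $h^\star$ covers. Exchangeability gives
$$\mathbb E\,P\big(h^\star\text{ covers }(x,y),\ y\notin\Lambda^\star(x)\big)\le202d/(dr+1)\le202/r.\tag{2}$$

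Process the other examples $(x_t,y_t)$ for $t=1,\dots,T=dr^2$. Initially each member of $\mathcal F$ has weight one, and $L_0(x)=\emptyset$. In round $t$:

1. Draw $\Lambda_t\in\mathcal F$ with probability proportional to its weight.
2. Put $u_t(\Lambda)=\mathbf 1[y_t\in\Lambda(x_t)\setminus L_{t-1}(x_t)]$, and multiply the weight of each $\Lambda$ by $2^{u_t(\Lambda)}$.
3. Let $L_t(x)$ consist of the labels lying in at least $dr$ of $\Lambda_1(x),\dots,\Lambda_t(x)$.

Output $L=L_T$. Its lists have size at most $8rT/(dr)=8r^2$.

Let $\bar u_t$ be the mean of $u_t$ under the distribution in step 1. Round $t$ multiplies the total weight by $1+\bar u_t$, so
$$\sum_tu_t(\Lambda^\star)\le dr+\sum_t\bar u_t/\ln2.$$
Given the past, $\Lambda_t$ is independent of $(x_t,y_t)$. Hence $\mathbb E\bar u_t=\mathbb E\,P(y\in\Lambda_t(x)\setminus L_{t-1}(x))$. A fixed pair $(x,y)$ lies in at most $dr$ of these events, so $\sum_t\mathbb E\bar u_t\le dr$. Since the lists $L_t$ increase,
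$$T\,\mathbb E\,P(y\in\Lambda^\star(x)\setminus L(x))\le\sum_t\mathbb Eu_t(\Lambda^\star)\le3dr.$$
Together with (2), this proves the lemma. □

### 4.2. Splitting Blocks of Labels

Suppose that at each $x$ we are given disjoint *blocks* $B_1(x),\dots,B_q(x)$ of $2w$ labels each. A hypothesis $h$ splits block $i$ into an upper half $B_i^+$, containing its first $w$ labels, and a lower half $B_i^-$. For $\ell\le q$, define the *split error*
$$e_\ell(h)=\mathbb E_x\sum_{i\le\ell}\Big(\max_{b\in B_i^-}p_x(b)-\min_{a\in B_i^+}p_x(a)\Big)_+.$$

A rival $h'$ challenges $h$ as follows. In each of the first $\ell$ blocks that the two split differently, consider the halves defined by $h$. The rival names its own first label $b$ in $B_i^-$ and its own last label $a$ in $B_i^+$. Because the splits differ,
$$a\succ_{h,x}b\qquad\text{and}\qquad b\succ_{h',x}a.$$
Let $s_{h,h',\ell}(x,y)$ be $1$ if $y$ is a named $b$, $-1$ if $y$ is a named $a$, and $0$ otherwise. Using $m$ fresh examples, let $\hat h$ attain
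$$V=\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H,\ \ell\le q}P_m\,s_{h,h',\ell}.$$
We have $V\ge0$ because $s_{h,h,\ell}=0$.

A challenge uses only two labels per block. When $h^\star$ is one of the two parties, one of these labels is nearly as rare as a typical label of the block. The noise of the test therefore falls as the blocks grow.

**Lemma 4.6.** *Put $\theta=d\ln^2(2w)/m$. There is $Z\ge0$ with $\mathbb EZ\le C(\sqrt{\theta/w}+\theta)$ such that*
$$V\le2q\gamma+2Z,\qquad e_\ell(\hat h)\le2V+4\ell\gamma+4Z\quad\text{for all }\ell\le q.$$

*Proof.* Let $f$ be $s_{h,h^\star,\ell}$ or $-s_{h^\star,h,\ell}$ for some $h\in\mathcal H$, and put $\mu=Pf+2\ell\gamma$. We first show that
$$\mu\ge0\qquad\text{and}\qquad P(f\ne0)\le\mu+2/w.\tag{3}$$

Suppose that $f=s_{h,h^\star,\ell}$. A block that $h$ and $h^\star$ split alike has split error at most $\gamma_x$ and contributes nothing to $f$. In any other block, the named labels satisfy
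$$p_x(b)\ge\max_{B_i^-}p_x-\gamma_x,\qquad p_x(a)\le\min_{B_i^+}p_x+\gamma_x,\qquad p_x(b)-p_x(a)\ge-\gamma_x.$$
Its split error is therefore at most $p_x(b)-p_x(a)+2\gamma_x$. Summing gives
$$0\le e_\ell(h)\le\mu.\tag{4}$$
Also $p_x(a)\le p_x(B_i)/w+\gamma_x$, and so
$$p_x(a)+p_x(b)\le\big(p_x(b)-p_x(a)\big)+2p_x(B_i)/w+2\gamma_x.$$
The blocks are disjoint. Summing over them and averaging over $x$ proves (3).

Suppose instead that $f=-s_{h^\star,h,\ell}$. Each named $b$ follows the whole upper half in the order of $h^\star$. Hence $p_x(a)-p_x(b)\ge-\gamma_x$ and $p_x(b)\le p_x(B_i)/w+\gamma_x$. The first inequality gives $\mu\ge0$. The second gives
$$p_x(a)+p_x(b)\le\big(p_x(a)-p_x(b)\big)+2p_x(B_i)/w+2\gamma_x,$$
and (3) follows again.

Let $\mathcal E$ consist of the events $\{f=1\}$ and $\{f=-1\}$ for all such $f$. Given its type, $f(x,y)$ is determined by the order of $h$ on the block containing $y$ and by whether that block has index at most $\ell$. On $N$ examples, the orders involve at most $4w^2N$ triples, and $\ell$ produces at most $N+1$ patterns. There are two types and two signs, so Lemma 3.1 applies.

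By (3), we obtain $|P_mf-Pf|\le\mu/2+2Z$ for all $f$. Thus
$$0\le\mu/2\le P_mf+2\ell\gamma+2Z.\tag{5}$$
For the second type, (5) says that every challenge to $h^\star$ has empirical mean at most $2q\gamma+2Z$. This bounds $V$. For $f=s_{\hat h,h^\star,\ell}$ we have $P_mf\le V$, and (4) and (5) bound $e_\ell(\hat h)$. □

### 4.3. Sorting the Shortlist

We now sort the leading $r$ positions. Increasing $r$ reduces the error from unsorted labels but increases the effect of $\gamma$. To choose $r$ from data, we also compute a certificate $\Gamma_r$.

**Proposition 4.7.** *Let $r$ be a power of two. From at most $8dr^2$ examples we can compute a hypothesis $g_r$ and a number $\Gamma_r\ge1/r$ with the following property. There is $\xi_r\ge0$, a function of the examples and random choices of this run, such that $\mathbb E\xi_r\le C/r$ and*

*(i)* $\ \Gamma_r\le C(1/r+\xi_r+\min\{r,K\}\gamma)$,

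*(ii)* $\ \rho(g_r)\le C(\Gamma_r+\xi_r+\kappa)$.

*Proof.* **Construction.** Let $W=2^J$ be the least power of two that is at least $\min\{K,8r^2\}$, and put $r'=\min\{r,W\}$. If $W>K$, add $W-K$ dummy labels of probability zero, placed last in a fixed order by every $h\in\mathcal H$. This changes neither $d$ nor $\gamma_x$. Deleting the dummies from the final order cannot increase $\rho$, so we keep them during the analysis.

Compute $L$ by Lemma 4.5 and enlarge each $L(x)$ to exactly $W$ labels. Put these labels in positions $1,\dots,W$ and all others after them, using a fixed rule.

For $j=J,J-1,\dots,1$, cut the first $W$ positions into consecutive blocks of size $2^j$. Apply Lemma 4.6 to the first $q_j=\lceil r'/2^j\rceil$ blocks, with $\lceil dr^2/j^2\rceil$ fresh examples. Reorder each of those blocks by the selected hypothesis. Write $V_j$, $Z_j$ and $e_{j,\ell}$ for the resulting quantities. Later levels move labels only within the halves already formed. Call the final order $g$.

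For $h\in\mathcal H$ and a power of two $k\le r'$, let $E_{h,k}$ be the event that $y$ is the first label, according to $h$, among those in positions $k+1,\dots,W$ of $g$. With $m=dr^2$ further examples, compute
$$U=\max_{h,k}\big(P_m(E_{h,k})-2/k\big)_+,\qquad\Gamma_r=1/r+U+\sum_jV_j.$$
As $J\le3+2\log_2r\le3r$, we have used at most $dr+dr^2+(2dr^2+3r)+dr^2\le8dr^2$ examples.

**The noise.** Given $g$ and $k$, membership in $E_{h,k}$ depends on at most $W^2\le64r^4$ comparisons of $h$. Lemma 3.1 with $w=4r^2$ and $\mu=P(E_{h,k})$ gives $Z_0\ge0$ with $\mathbb EZ_0\le C/r$ and
$$|P_m(E_{h,k})-P(E_{h,k})|\le P(E_{h,k})/4+Z_0.\tag{6}$$
The blocks at level $j$ are fixed given the earlier examples, and that level has $\theta\le j^4/r^2$. Hence
$$\sum_{j=1}^J\mathbb EZ_j\le C\sum_{j=1}^J\Big(\frac{j^22^{-j/2}}r+\frac{j^4}{r^2}\Big)\le\frac Cr.$$
So $\xi_r=\eta+\sum_{j=0}^JZ_j$ satisfies $\mathbb E\xi_r\le C/r$.

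**Decomposing the error.** Let $\omega$ be the mean over $x$ of the largest probability of a label outside $L(x)$. Apply (1) to the labels that $h^\star$ does not cover, and the definition of $\eta$ to those it covers. This gives $\omega\le1/r+\gamma+\eta$.

Let $\tau_k$ be the mean over $x$ of the largest probability of a label in positions $k+1,\dots,W$ of $g$. Suppose that $a$ precedes $b$ and that both lie in the first $k$ positions. Then they were separated at some level $j\le\log_2k$, in one of the first $k/2^j$ blocks. So $p_x(b)-p_x(a)$ is at most the split error of that block. Lemma 4.2 now gives, for every power of two $k\le r'$,
$$\rho(g)\le\omega+\tau_k+\sum_{j\le\log_2k}e_{j,k/2^j}.\tag{7}$$

**Proof of (i).** Consider a label in a position from $r'+1$ to $W$; if one exists, then $r'=r$. It fell in the lower half of the first block at some level $j>\log_2r'$. The upper half had at least $r$ labels, and so contained one of probability at most $1/r$. Therefore $\tau_{r'}\le1/r+\sum_{j>\log_2r'}e_{j,1}$.

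Also $\sum_jq_j\le r'+J\le4\min\{r,K\}$. Taking $k=r'$ in (7) and using Lemma 4.6, we get
$$\rho(g)\le\omega+\frac1r+\sum_je_{j,q_j}\le C\Big(\frac1r+\sum_jV_j+\xi_r+\min\{r,K\}\gamma\Big).\tag{8}$$
Lemma 4.6 also gives $\sum_jV_j\le8\min\{r,K\}\gamma+2\xi_r$. By (1), $P(E_{h,k})\le1/k+\rho(g)$, and so (6) gives $U\le2\rho(g)+Z_0$. These bounds prove (i).

**Proof of (ii).** If $\min\{r,K\}\sqrt\gamma\le1$, then $\min\{r,K\}\gamma\le\kappa$, and (8) suffices.

Otherwise $\kappa=\sqrt\gamma$ and $r'\ge\min\{r,K\}>\gamma^{-1/2}$. Let $k$ be the largest power of two not exceeding $\gamma^{-1/2}$. By the definition of $\gamma_x$ and by (6),
$$\tau_k\le P(E_{h^\star,k})+\gamma\le\tfrac43(U+2/k+Z_0)+\gamma.$$
Lemma 4.6 bounds the sum in (7) by $2\sum_jV_j+4k\gamma+4\xi_r$. Thus
$$\rho(g)\le C(\Gamma_r+\xi_r+1/k+k\gamma).$$
Since $1/k+k\gamma\le3\sqrt\gamma$, this proves (ii). □

*Proof of Theorem 4.3.* If $n<11d$, the bound is trivial because $\rho\le1$. Otherwise let $\bar r$ be the largest power of two with $11d\bar r^2\le n$. Run Proposition 4.7 independently for $r=1,2,4,\dots,\bar r$, on disjoint parts of the sample. This needs at most $\frac{32}3d\bar r^2\le n$ examples. Output $\hat g=g_{\hat r}$, where $\hat r$ minimizes $\Gamma_r$.

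If $K\gamma\le\sqrt\gamma$, put $s=\bar r$. Otherwise let $s$ be the largest power of two not exceeding $\min\{\bar r,\gamma^{-1/2}\}$. In both cases, (i) gives
$$1/s\le\mathbb E\Gamma_s\le C(1/\bar r+\kappa).$$
By (ii), $\rho(\hat g)\le C(\Gamma_s+\xi_{\hat r}+\kappa)$.

It remains to bound $\mathbb E\xi_{\hat r}$. The event $\hat r=r$ implies $1/r\le\Gamma_s$. For $r\ne s$, the variables $\xi_r$ and $\Gamma_s$ are independent. Summing a geometric series, we obtain
$$\mathbb E\xi_{\hat r}\le\mathbb E\xi_s+\sum_{r\ne s}\frac Cr\Pr(1/r\le\Gamma_s)\le\frac Cs+2C\,\mathbb E\Gamma_s.$$
Since $1/\bar r\le C\sqrt{d/n}$, the theorem follows. □

### 4.4. Extension to Structured Predictions

Theorem 4.3 applies unchanged when the labels are sequences, trees or subsets. For linear scores $\langle u,\Phi(x,y)\rangle$ with $u\in\mathbb R^D$, each comparison is a homogeneous halfspace or its complement, so $d\le D$. This includes linear factor-graph models and products of logistic regressions. For a ReLU network with $D$ weights and $\Delta$ layers that scores pairs $(x,y)$, a comparison is computed by two copies of the network. Hence $d=O(D\Delta\ln D)$ by Bartlett et al. (2019).

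**Corollary 4.8.** *Suppose that $p_x(y)=\psi_x(h^\star_y(x))$ for some $h^\star\in\mathcal H$ and unknown nondecreasing functions $\psi_x$. Then $O(d/\varepsilon^2)$ examples suffice for $\mathbb E\rho(\hat g)\le\varepsilon$, for any finite output space.*

*Proof.* Lemma 4.2 gives $\rho(h^\star)=0$. □

The link $\psi_x$ may vary arbitrarily with $x$, so the class need not contain a good probability model. The assumption covers softmax sampling at an input-dependent temperature and uniform label noise at an input-dependent rate. It is essentially the rank-order condition of Manski (1975).

## 5. Losses Do Not Attain the Optimal Rate

A real-valued loss of a score vector and a label is *symmetric* if it is invariant under renaming the labels. The cross-entropy, one-versus-rest, pairwise comparison and margin losses are all symmetric.

**Proposition 5.1.** *Let $K$ be a multiple of $4$, and fix any symmetric loss. There is a class $\{h^\star,h'\}$ and two distributions, both with $\rho(h')\ge1/(2K)$, such that:*

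*(i) under the first, $\rho(h^\star)\le8/K^3$, yet $h'$ minimizes the expected loss;*

*(ii) under the second, $\rho(h^\star)=0$, yet for every $n\le(K/8)^4$, $h'$ minimizes the empirical loss with probability at least $1/336$.*

Thus loss minimization cannot guarantee better than order $(\rho^\star)^{1/3}$ or $n^{-1/4}$, even if the loss is tuned to $K$ and $n$.

*Proof.* Use score vectors that are permutations of $(-1,\dots,-K)$. By symmetry, the loss is a function $\varphi$ of the position of the observed label. Let $k<K$ minimize $\varphi(k+1)-\varphi(k)$, and call the minimum $\delta$.

There are two inputs, and input 1 has probability $k/(2K)$. The hypothesis $h^\star$ always uses the order $1,\dots,K$. At input 1 the label is uniform on $[k]$, and $h'$ swaps $k$ and $k+1$. Hence $\rho(h')\ge1/(2K)$. At input 2, $h'$ reverses the order.

Consider the loss of $h'$ minus that of $h^\star$. It equals $\delta$ on the example $(1,k)$, which has probability $1/(2K)$. It equals $D_y=\varphi(K+1-y)-\varphi(y)$ on $(2,y)$, and zero on the rest of the support. We have $D_{K+1-y}=-D_y$, and $D_y\ge\delta(K+1-2y)$ for $y\le K/2$.

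If $\delta\le0$, uniform labels at input 2 prove both claims, since $D_y$ is then symmetric about zero. Assume that $\delta>0$.

(i) At input 2, give probability $1/K-4/K^3$ to each $y\le K/2$ and $1/K+4/K^3$ to each other label. Then $\rho(h^\star)\le8/K^3$. The expected loss difference is at most
$$\frac\delta{2K}-\frac12\cdot\frac8{K^3}\cdot\frac{\delta K^2}4<0.$$

(ii) Use uniform labels at input 2. Let $N_1$ count the examples $(1,k)$. Let $N_2$ count the examples $(2,y)$ with $y\le K/4$ or $y>3K/4$. Markov's inequality gives $\Pr(N_1>7n/K)\le1/14$. Since $N_2\le n$ and $\mathbb EN_2\ge n/4$, we also have $\Pr(N_2\ge n/8)\ge1/7$. So with probability at least $1/14$, both $N_1\le7n/K$ and $N_2\ge n/8$ hold.

Condition on the whole sample except for the choice between $y$ and $K+1-y$ in each example at input 2. These examples contribute a Rademacher sum, whose variance on the above event is $v\ge n\delta^2K^2/32$. Its fourth moment is at most $3v^2$. By the Paley–Zygmund inequality and symmetry, it is at most $-\sqrt{v/2}\le-\delta K\sqrt n/8$ with probability at least $1/24$. This outweighs $\delta N_1\le7\delta n/K$, because $K^2\ge64\sqrt n$. □

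With exponentially many labels, every method that stays inside $\mathcal H$ fails. The next statement adapts an example of Daniely & Shalev-Shwartz (2014).

**Proposition 5.2.** *For every $n$ there is a class of pairwise VC dimension one on which every learner with outputs in the class has $\mathbb E\rho(\hat h)\ge1/3$ for some distribution with $\rho^\star=0$.*

*Proof.* Let $\mathcal X=[4n]$. The labels are $0$ and the $2n$-element subsets of $\mathcal X$. Fix a base order that starts with $0$. The hypothesis $h_A$ follows this order, except that it moves the label $A$ to the front when $x\in A$. On each triple at most one hypothesis deviates from the base order, so no two triples are shattered.

Draw $A$ uniformly, let $x$ be uniform outside $A$, and let $y=0$. Then $\rho(h_{A'})=|A'\setminus A|/(2n)$. Given the sample, $A$ is uniform among the $2n$-element subsets of at least $3n$ unseen inputs. Each element of the selected $A'$ therefore lies outside $A$ with probability at least $1/3$. □

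### 5.1. Worst-case Analyses

We now show that no learner improves on Theorem 4.3. The constraint may even be fixed before the sample is drawn.

**Theorem 5.3.** *Let $K\ge2$, $n\ge d\ge1$ and $\gamma\in[0,1]$. There is a class of pairwise VC dimension at most $d$ such that, for every ITV learner, some distribution with $\rho^\star\le\gamma$ and some requirement $c$ satisfy*
$$\mathbb E\big[R(\hat g_c)-R(f_c^\star)\big]\ge\frac1{48}\Big(\min\{K\gamma,\sqrt\gamma\}+\sqrt{d/n}\Big).$$

*Proof.* We give three random constructions and bound the average excess error in each. Unused labels have probability zero and are placed last in a fixed order. The first two constructions allow all labels.

*(a) The bound $\sqrt{d/n}/16$.* This is the standard binary argument. Let $x$ be uniform on $[d]$, and let $\mathcal H$ contain all $2^d$ ways to order labels 1 and 2. Put $p_x(1)=1-p_x(2)=1/2\pm\beta$, with independent random signs and $\beta=\sqrt{d/n}/8$. Then $\rho^\star=0$.

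Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $(n/d)\,4\beta^2/(1/4-\beta^2)\le1/2$. By Pinsker's inequality, the learner misses the best label at each input with probability at least $1/4$. Its average excess error is at least $\beta/2$.

*(b) The bound $\gamma/4$.* Let $x$ be uniform on $[2n]$, and let $\mathcal H$ contain only the natural order. Put $p_x(1)=1-p_x(2)=(1\pm\gamma)/2$ with independent random signs. Then $\rho^\star\le\gamma$. At least half of the inputs are unseen, and the average excess error at each of them is at least $\gamma/2$.

*(c) The bound $(k-1)\gamma/4$.* Suppose that $k\ge2$, $2k+1\le K$ and $\lambda:=2(k^2-1)\gamma\le1$. The class consists of two constant orders,
$$h^+:\ 0,a_1,b_1,\dots,a_k,b_k,\qquad h^-:\ 0,b_1,a_1,\dots,b_k,a_k.$$
One input has probability $1-\lambda$, always has label $0$, and is unconstrained. There are $(n+1)^2$ further *hard* inputs, which share the remaining probability equally.

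Draw a uniform sign $\sigma$ and, independently for each hard input, a uniform index $j(x)\in[k]$. Put $\beta=1/(k-1)$. If $\sigma=+$, let
$$(2k+2)\,\big(p_x(a_i),\,p_x(b_i)\big)=\begin{cases}(1,\ 1+\beta)&i<j(x),\\(1,\ 0)&i=j(x),\\(0,\ \beta)&i>j(x).\end{cases}$$
If $\sigma=-$, exchange $a_i$ and $b_i$ for all $i$. The displayed weights sum to $2j(x)\le2k$. Label $0$ receives the remaining weight, which is at least $2\ge1+\beta$. By Lemma 4.2,
$$\rho(h^\sigma)=\frac{\lambda\beta}{2k+2}=\gamma.$$
Let $c$ allow exactly $a_{j(x)}$ and $b_{j(x)}$ at each hard input.

For $\sigma=+$, the weight of $a_i$ averaged over $j(x)$ is $(k-i+1)/k$. The average weight of $b_i$ is
$$\frac{k-i}k+\beta\,\frac{k-1}k=\frac{k-i+1}k.$$
So a single label observed at $x$ has the same law for both signs.

Given that the test input is hard, with probability at least $1/2$ no hard input repeats among the training and test inputs. On this event, the sample, the test input and its allowed pair are jointly independent of $\sigma$. The prediction is then the worse allowed label with probability $1/2$, at cost $1/(2k+2)$. The average excess error is at least
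$$\frac{\lambda}{4(2k+2)}=\frac{(k-1)\gamma}4.$$

*Combining the bounds.* If $\gamma=0$, use (a). Otherwise put $\kappa=\min\{K\gamma,\sqrt\gamma\}$ and
$$k=\min\{\lfloor(K-1)/2\rfloor,\ \lfloor(2\gamma)^{-1/2}\rfloor\}.$$
If $k\ge2$, then $k-1\ge(k+1)/3\ge\min\{K,\gamma^{-1/2}\}/6$, and (c) gives $\kappa/24$. If $k\le1$, then $K\le4$ or $\gamma>1/8$. In that case $\kappa\le4\gamma$, and (b) gives $\kappa/16$. Choosing the construction with the largest bound proves the theorem. □

## 6. Discussion

**Relation to the previous results in the ITV setting.** Nishino et al. (2024) asked whether ITV can match the hypothesis that is best under the constraint. Since $R(f_c^\star)\le\inf_{h\in\mathcal H}R(h_c)$, Theorem 4.3 gives a positive answer at the binary rate whenever $\rho^\star=0$, however noisy the labels are. If $\rho^\star\le\gamma$, the best hypothesis is within $\gamma$ of $f_c^\star$. Theorems 4.3 and 5.3 therefore show that, for small $\gamma$ and many labels, the worst-case gap that does not vanish with $n$ has order exactly $\sqrt\gamma$.

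**When retraining helps.** For a known $c$, the zero-one loss class of $\{h_c:h\in\mathcal H\}$ has VC dimension $O(d\ln K)$. Empirical risk minimization in LTV thus has expected relative error at most $\rho^\star+O(\sqrt{d\ln K/n})$. Its advantage over ITV is the replacement of $\sqrt{\rho^\star}$ by $\rho^\star$.

Construction (c) explains this advantage. Many small violations of the order cancel one large gap. Evaluating $c$ on the training inputs would reveal which pair holds the gap. The same proof applies to any decoder that sees the whole sample and the allowed set at the test input, so a more elaborate decoder cannot remove the square root.

**Limitations.** Our results concern the number of examples. The learner enumerates subsamples and solves min–max problems over $\mathcal H$, and we do not claim that it is computationally efficient. The bounds hold in expectation and for the zero-one loss. They are optimal in the worst case over classes of a given dimension, and particular classes may allow faster rates.

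## 7. Conclusion

We determined how accurately one learned model can classify under all inference-time constraints. The minimax relative error is $\Theta(\min\{K\gamma,\sqrt\gamma\}+\sqrt{d/n})$, and one learner attains it for all $\gamma$. Neither the number of constraints nor the number of labels enters the statistical term. Reaching this rate requires going beyond loss minimization within the class.
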